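# On acyclicity and indecomposability of typical $n$–cyclically monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract** Cyclically monotone operators come from convex potentials. We show that no finite order of cyclic monotonicity guarantees even a convex part. Let $d\ge2$ and $2\le n<\infty$. A maximal monotone, $n$–cyclically monotone operator on $\mathbb R^d$ that is typical in the sense of Baire category is acyclic on every connected open set, and so is its resolvent. In fact, all their $(n+1)$–cyclically monotone summands are constant. If $d\ge3$, the typical operator has no monotone summands, even locally, other than its own multiples plus skew affine maps. This local indecomposability fails for infinite order, and it fails in the plane when $n\ge3$. We extend the result on resolvents to separable Hilbert spaces and derive consequences for bifunctions.

**Keywords** $n$–cyclic monotonicity · acyclic operator · Asplund decomposition · monotone bifunction · extreme ray · Baire category

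## 1 Introduction

Let $C$ be a subset of a Banach space $X$. A bifunction $F:C\times C\to\mathbb R$ is $n$–cyclically monotone if the sum of its values around any cycle of $n$ points is nonpositive. The case $n=2$ is the monotonicity of Blum and Oettli [5], and the choice $F(x,y)=\langle Tx,y-x\rangle$ gives the corresponding notions for an operator $T$.

Alizadeh, Bianchi, Hadjisavvas and Pini [1] showed that a bifunction having this property for every $n$ lies below $f(y)-f(x)$ for some function $f$. Under assumptions of convexity, semicontinuity and maximality, the operator it generates is $\partial f$. One may ask how much of the potential is left when $n$ is large but finite. The equality $T=\partial f$ is lost, but one could hope for a splitting $T=\partial f+S$ with $S$ monotone and $f$ convex and not affine. Every nonzero 3–cyclically monotone matrix has such a splitting, and so does every strongly monotone operator on a Hilbert space.

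Operators without such a splitting are called acyclic. They were introduced by Asplund [2], whose decomposition theorem writes a monotone operator, under mild assumptions, as a subdifferential plus an acyclic part. The basic examples are the skew linear maps. Borwein and Wiersma [6] revived the subject and found an explicit nonlinear example. Recently the decomposition has been used to design accelerated algorithms [12], and Shugart [16] has shown that acyclicity is not preserved by addition. We know of no earlier nonconstant acyclic operator that is even 3–cyclically monotone.

We will prove that acyclicity is the rule at every finite order. Fix $d\ge2$ and $2\le n<\infty$, and consider the maximal monotone, $n$–cyclically monotone operators on $\mathbb R^d$ with the topology of graph convergence. Every operator $A$ in a dense $G_\delta$ subset has the following properties.

- Each of $A$, $A^{-1}$ and their resolvents is a strictly monotone homeomorphism whose $(n+1)$–cyclically monotone summands, on any connected open set, are constant (Theorem 1).
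- If $d\ge3$ and $A=S_1+S_2$ on a connected open set, with $S_1,S_2$ merely monotone, then each $S_i$ is a multiple of $A$ plus a skew affine map (Theorem 2).

Thus, for $d\ge3$, the extreme rays of the cone of monotone maps, taken modulo skew affine maps, are dense at every finite order. Such maps can even agree with the identity outside a set of arbitrarily small measure (Theorem 3). In contrast, a strictly monotone gradient splits nontrivially on every ball. The same is true in the plane for every continuous, strictly monotone, 3–cyclically monotone map (Proposition 3 and Theorem 5).

The closest earlier results are those of Johansen [11] and Bronshtein [7], who proved that extremal convex functions are dense in dimension at least two. We borrow their use of polyhedral functions, which rests on the chains of triangles familiar from indecomposable polytopes [15]. Polyhedral gradients cannot approximate a map with nonzero curl, so we insert them only in a thin tube around a closed curve. The logarithmic cutoff used for this is a standard device for open differential relations [3]; here it has to preserve a nonlocal inequality. A monotone summand then acts on each cell as an infinitesimal rigid motion, a viewpoint taken from rigidity theory [8,14]. The circulation around the curve eliminates the last nontrivial summands.

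The paper is organized as follows. Section 2 fixes the notation and the spaces of operators. Section 3 introduces summands, gives an explicit acyclic example, and shows how to modify an operator locally without lowering its order. Section 4 treats operators that are piecewise constant along a curve. Section 5 contains the main results, their versions for infinite dimensional spaces and for bifunctions, and the results on sharpness.

## 2 Preliminaries

All spaces are real. A *map* is a single-valued operator, a *region* is a nonempty connected open set, and *smooth* means $C^\infty$. Throughout, $d\ge2$. A *cycle* of length $n$ is a sequence $x_1,\dots,x_n,x_{n+1}=x_1$.

**Definition 1** Let $n\ge2$. An operator $T:X\rightrightarrows X^*$ is *$n$–cyclically monotone* if
$$\sum_{i=1}^n\langle x_i^*,x_{i+1}-x_i\rangle\le0$$
for every cycle of length $n$ and all $x_i^*\in T(x_i)$. It is *cyclically monotone*, or $\infty$–cyclically monotone, if this holds for all $n$.

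For a map $T$ we denote the above sum by $\Sigma_T$, and we put
$$G_T(x,y)=\langle Tx,y-x\rangle,\qquad \Delta_T(x,y)=\langle Tx-Ty,x-y\rangle .$$
A bifunction $F:C\times C\to\mathbb R$ generates the operator
$$A^F(x)=\{x^*:F(x,y)\ge\langle x^*,y-x\rangle\ \ \forall y\in C\},\qquad x\in C,$$
which is $n$–cyclically monotone whenever $F$ is [1, Theorem 2].

**Proposition 1** ([2]; [4, Example 4.6]) *The rotation of $\mathbb R^2$ by an angle $\theta\in[-\pi/2,\pi/2]$ is $n$–cyclically monotone if and only if $|\theta|\le\pi/n$.*

We will often use Minty's argument in the following form.

(M) If $T$ is continuous on an open set $U$, $x\in U$, and $\langle p-Ty,x-y\rangle\ge0$ for all $y$ in a dense subset of $U$, then $p=Tx$.

Indeed, the inequality extends to all $y\in U$, and one takes $y=x+tv$ with $t\downarrow0$.

Let $H$ be a separable Hilbert space and $2\le n\le\infty$. We write $\mathcal M_n(H)$ for the set of maximal monotone operators on $H$ that are $n$–cyclically monotone, and $J_A=(I+A)^{-1}$ for the resolvent. Every cycle satisfies
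$$\sum_i\langle x_i,x_{i+1}-x_i\rangle=-\tfrac12\sum_i|x_{i+1}-x_i|^2. \tag{1}$$
Hence, by Minty's theorem, a map $J:H\to H$ is the resolvent of an element of $\mathcal M_n(H)$ if and only if
$$\sum_i\langle z_i,Jz_{i+1}-Jz_i\rangle+\tfrac12\sum_i|Jz_{i+1}-Jz_i|^2\le0 \tag{2}$$
for all cycles of length $n$ (of any length, if $n=\infty$).

We give $\mathcal M_n(H)$ the topology of graph convergence, that is, of pointwise convergence of the resolvents. Resolvents are nonexpansive and (2) is a closed condition, so this space is completely metrizable. A property is *typical* if it holds on a dense $G_\delta$ set.

Since $J_{A^{-1}}=I-J_A$, inversion is a homeomorphism of $\mathcal M_n(H)$. For $\mu>0$ the Yosida approximation $A_\mu$ is the Lipschitz map given by $A_\mu(x+\mu p)=p$ for $p\in A(x)$. It is $n$–cyclically monotone by (1), it tends to $A$ as $\mu\downarrow0$, and $A_1=I-J_A$.

For $H=\mathbb R^d$ we simply write $\mathcal M_n$. Let $\mathcal C_n$ be the space of continuous $n$–cyclically monotone maps $\mathbb R^d\to\mathbb R^d$, with locally uniform convergence. For finite $n$, let $\mathcal S_n$ consist of the smooth maps for which there is $c>0$ such that
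$$\Sigma_T\le-c\rho^2\quad\text{for every cycle of length $n$ and diameter $\rho$.} \tag{3}$$
Such maps are strongly monotone. Let $\mathcal S_\infty$ consist of the gradients of smooth strongly convex functions. By (1), if $D^2\varphi\ge mI$ on a convex set, with $m>0$, then $\nabla\varphi$ satisfies (3) there with $c=m/(2n)$.

**Lemma 1** *Let $T$ be continuous and let $T_j$ be monotone maps on an open set $U\subseteq\mathbb R^d$. Suppose that for each $y$ in a dense subset of $U$ there are $y_j\to y$ with $T_jy_j\to Ty$. Then $T_j\to T$ locally uniformly.*

*Proof* Let $x_j\to x\in U$. We have $\langle T_jx_j-T_jy_j,x_j-y_j\rangle\ge0$. If $(T_jx_j)$ were unbounded, normalization would give a unit vector $u$ with $\langle u,x-y\rangle\ge0$ for all $y\in U$, which is impossible. By (M), every cluster point of $(T_jx_j)$ equals $Tx$. ∎

**Lemma 2** *The set $\mathcal S_n$ is dense in $\mathcal C_n$, and $\mathcal C_n$ is a dense $G_\delta$ topological subspace of $\mathcal M_n$.*

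*Proof* For the first assertion, mollify and add $\varepsilon I$. By (M) we have $\mathcal C_n\subseteq\mathcal M_n$, and density follows by Yosida approximation. For $T_j,T\in\mathcal C_n$,
$$|J_{T_j}(x+Tx)-x|\le|Tx-T_jx|,$$
so locally uniform convergence implies graph convergence. The converse is Lemma 1 with $y_j=J_{T_j}(y+Ty)$. Finally, $\mathcal C_n$ is completely metrizable, and such a subspace of a metric space is a $G_\delta$. ∎

## 3 Summands and $n$–cyclic monotonicity

### 3.1 Summands of a monotone map

**Definition 2** A *summand* of a monotone map $T$ on a set $D$ is a map $S:D\to X^*$ such that $S$ and $T-S$ are monotone on $D$. Equivalently, $0\le\Delta_S\le\Delta_T$ on $D\times D$.

Multivalued summands would add nothing: if a sum of two operators is a map on $D$, then both are maps on $D$.

An affine map $K$ of $\mathbb R^d$ is *skew* if $\Delta_K=0$. The maps $\lambda T+K$, with $\lambda\in[0,1]$ and $K$ skew affine, are always summands. We call them *trivial*.

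**Definition 3** An everywhere defined monotone map $T$ is

(i) *acyclic on a region* $U$ if its cyclically monotone summands on $U$ are constant;

(ii) *of exact order* $n$ if it is $n$–cyclically monotone but is not $(n+1)$–cyclically monotone on any region;

(iii) *rigid* if, on every region, each 3–cyclically monotone summand is $\lambda T+c$ with $\lambda\in[0,1]$ and $c$ constant;

(iv) *indecomposable* (for $X=\mathbb R^d$) if, on every region, all its summands are trivial.

*Remark 1* If $T$ is rigid and of exact order $n$, then an $(n+1)$–cyclically monotone summand on a region must have $\lambda=0$, and so is constant. In particular, $T$ is acyclic on every region.

If $S$ is 3–cyclically monotone, the inequality for the cycle $a,x,b$ can be written as
$$\langle Sx-Sa,b-a\rangle\le\Delta_S(x,a)+\Delta_S(b,a). \tag{4}$$

Acyclicity at a prescribed finite order can already be seen in an explicit example on a half-space.

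*Example 1* Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $z>z_0:=\cot(\pi/n)$ put
$$T(w,z)=\big(p,-\tfrac12|p|^2\big),\qquad p=\frac{w}{z-\mathrm i}.$$
Summation by parts, (1) and Proposition 1 give, for cycles of length $n$,
$$\Sigma_T=\sum_k\Big(-\frac{z_k}2|p_{k-1}-p_k|^2+\langle p_{k-1}-p_k,-\mathrm ip_k\rangle\Big)\le\sum_k\langle p_{k-1}-p_k,(z_0-\mathrm i)p_k\rangle\le0 .$$

A cyclically monotone summand of $T$ is locally the gradient $(s,s_3)$ of a convex $C^1$ function $g$. Since $\Delta_T$ vanishes along the lines $p=\text{const}$, the gradient of $g$ is constant along them. Thus, locally, $g((z-\mathrm i)p,z)=zu(p)+v(p)$. Differentiation in $p$ gives $\nabla u=s$ and $\nabla v=\mathrm is$, so $u$ and $v$ are conjugate harmonic functions.

For fixed $z$, the function $zu+v$ is convex and harmonic, hence affine. Therefore $s$ and $s_3=u-\langle s,p\rangle$ are constant. So $T$ is acyclic on every region in the half-space.

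### 3.2 The distance from trivial summands

Let $D\subseteq\mathbb R^d$ have nonempty interior, let $Y\subseteq D$ be finite and nonempty, and let $T$ be a monotone map on $D$. Define
$$\beta(T,D,Y)=\sup_S\ \min_{\lambda,K}\ \max_{y\in Y}|Sy-\lambda Ty-Ky|,$$
where $S$ runs over the summands of $T$ on $D$, $\lambda$ over $[0,1]$, and $K$ over the skew affine maps. Define $\alpha(T,D,Y)$ by the same formula, with $S$ restricted to 3–cyclically monotone summands and $K$ to constants. Enlarging $D$ cannot increase either quantity.

**Lemma 3** *(i) If $\Delta_S=0$ on $D\times D$, then $S$ is skew affine.*

*(ii) If $T_j\to T$ pointwise on $D$, then $\limsup_j\alpha(T_j,D,Y)\le\alpha(T,D,Y)$, and likewise for $\beta$.*

*Proof* Fix affinely independent points $a_0,\dots,a_d\in D$. A quadratic form vanishing on all the vectors $a_k-a_l$ is zero. Hence the kernel of the linear map
$$(u_0,\dots,u_d)\mapsto\big(\langle u_k-u_l,a_k-a_l\rangle\big)_{k,l}$$
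consists of the values of skew affine maps at $a_0,\dots,a_d$. Moreover, for every $x$ the vectors $x-a_k$ span $\mathbb R^d$, and
$$\langle Sx,x-a_k\rangle=\Delta_S(x,a_k)+\langle Sa_k,x-a_k\rangle .$$
These two facts prove (i). They also show that any summands $S_j$ of $T_j$ become pointwise bounded after subtraction of suitable skew affine maps.

If the $S_j$ are 3–cyclically monotone, it suffices to subtract the constants $S_ja$, where $a\in\operatorname{int}D$. This follows from (4), with $b$ running over the vertices of a small cube centred at $a$.

By Tychonoff's theorem, every subsequence of the normalized sequence has a cluster point for pointwise convergence. This is a summand of $T$, and it is 3–cyclically monotone if the $S_j$ are. The minimum in the definitions depends continuously on $(S|_Y,T|_Y)$, so (ii) follows. ∎

### 3.3 Local modifications

In this subsection $n$ is finite and $T\in\mathcal S_n$.

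**Lemma 4** *Let $\Gamma$ be a point or a smooth simple closed curve. Let $T'$ be smooth near $\Gamma$ and equal to $T$ on $\Gamma$. Suppose that, for some $r>0$, $T'$ satisfies (3) with one constant on all the balls $B(a,r)$, $a\in\Gamma$. Then there are maps in $\mathcal S_n$ that equal $T'$ near $\Gamma$, equal $T$ outside an arbitrarily small neighbourhood of $\Gamma$, and are uniformly as close to $T$ as we wish.*

*Proof* Let $c$ be a constant in (3) valid for both maps, and put $t(x)=\operatorname{dist}(x,\Gamma)$. After decreasing $r$, we have $|T'x-Tx|\le Lt(x)$ for $t(x)<r$.

Let $0<\delta<r/2$. Since $\int_0^\delta dt/t=\infty$, there is a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\delta,\infty)$, and satisfies $|\chi'(t)|\le\delta/t$. For small $\delta$ the map
$$T''=T+(\chi\circ t)(T'-T)$$
is smooth, and $|T''-T|\le L\delta$.

Consider a cycle of diameter $\rho$. If it avoids $\{t<\delta\}$, then $\Sigma_{T''}=\Sigma_T$. If $\rho\ge r/2$, then
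$$\Sigma_{T''}\le-c\rho^2+nL\delta\rho\le-(c-2nL\delta/r)\rho^2 .$$
In the remaining case the cycle lies in a ball $B(a,r)$ with $a\in\Gamma$. Put $t_i=t(x_i)$, $t_*=\max_it_i$ and $\theta=\chi(t_*)$. Then
$$|\chi(t_i)-\theta|\,|T'x_i-Tx_i|\le\delta Lt_i\log(t_*/t_i)\le\delta L(t_*-t_i)\le\delta L\rho,$$
where the left side is zero if $t_i=0$. Hence
$$\Sigma_{T''}\le(1-\theta)\Sigma_T+\theta\Sigma_{T'}+nL\delta\rho^2\le-(c-nL\delta)\rho^2 .$$
Thus $T''\in\mathcal S_n$ for small $\delta$. ∎

**Lemma 5** *For every smooth simple closed curve $\Gamma$ there is a map $T'$ as in Lemma 4 whose derivative is symmetric and positive definite near $\Gamma$.*

*Proof* Let $\pi$ be the nearest point projection onto $\Gamma$, which is smooth near $\Gamma$. Put
$$\varphi(x)=\int^{\pi(x)}\langle T,d\gamma\rangle+\langle T\pi(x),x-\pi(x)\rangle+C|x-\pi(x)|^2,$$
where the integral is taken along $\Gamma$. This function is defined locally up to a constant, so $T'=\nabla\varphi$ is well defined near $\Gamma$.

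On $\Gamma$, the derivative $D\pi$ is the orthogonal projection onto the tangent line. Hence $T'=T$ on $\Gamma$. Differentiating along $\Gamma$ gives $\langle D^2\varphi\,\tau,\tau\rangle=\langle DT\,\tau,\tau\rangle\ge c$ for the unit tangent $\tau$. The last term of $\varphi$ has Hessian $2C(I-D\pi)$ on $\Gamma$. For large $C$, therefore, $D^2\varphi$ is uniformly positive definite near $\Gamma$, and (3) holds on small balls. ∎

## 4 Operators that are piecewise constant along a curve

Let $\mathrm{Aff}$ be the space of affine functions on $\mathbb R^d$. The formula
$$(\lambda\wedge g)(x)=\lambda(x)\nabla g-g(x)\nabla\lambda$$
identifies the exterior square of $\mathrm{Aff}$ with the space of skew affine maps, as one checks on the basis $1,x_1,\dots,x_d$.

**Lemma 6** *(i) Let $g\in\mathrm{Aff}$ be nonconstant. If a skew affine map $K$ is parallel to $\nabla g$ on a nonempty relatively open subset of $\{g=0\}$, then $K\in\mathrm{Aff}\wedge g$.*

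*(ii) Let $g_0,\dots,g_k\in\mathrm{Aff}$ be affinely independent, with $k\ge2$. If $K_0,\dots,K_k$ are skew affine and $K_i-K_j\in\mathrm{Aff}\wedge(g_i-g_j)$ for all $i,j$, then there is a unique $\lambda\in\mathrm{Aff}$ such that $K_i-K_j=\lambda\wedge(g_i-g_j)$ for all $i,j$.*

*Proof* (i) On $\{g=0\}$ we have $K=\lambda\nabla g$ for some $\lambda\in\mathrm{Aff}$. The map $K-\lambda\wedge g$ vanishes on this hyperplane. Its linear part is skew and has rank at most one, so the map is zero.

(ii) We may assume that $g_0=0$ and $K_0=0$. Write $K_i=\lambda_i\wedge g_i$ for $i\ge1$. Then
$$0=(K_i-K_j)\wedge(g_i-g_j)=(\lambda_j-\lambda_i)\wedge g_i\wedge g_j,$$
so $\lambda_i-\lambda_j\in\operatorname{span}\{g_i,g_j\}$. Extend $g_1,\dots,g_k$ to a basis. The $l$-th coordinate of $\lambda_i$ is then the same for all $i\ne l$. These common values define an element $\lambda$ with $\lambda-\lambda_i\in\mathbb Rg_i$ for all $i$, as required. Uniqueness holds because $\lambda\wedge g_1=\lambda\wedge g_2=0$ implies $\lambda=0$. ∎

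The next proposition is the main step of the paper.

**Proposition 2** *Let $2\le n\le\infty$, $T\in\mathcal S_n$ and $\eta>0$. Let $Y$ be a nonempty finite subset of a region $U\subseteq\mathbb R^d$. There are open sets $D,W$ with $Y\subseteq D\subseteq W\subseteq U$ and $\operatorname{meas}W<\eta$, an everywhere defined operator $A\in\mathcal M_n$, and maps $T_j\in\mathcal S_n$ such that:*

*(i) $A$ and the $T_j$ equal $T$ outside $W$, and their values at any point $x$ lie within $\eta$ of $Tx$;*

*(ii) $A$ is single-valued on $D$, $A=T$ on $Y$, and $T_j\to A$ pointwise on $D$;*

*(iii) $\alpha(A,D,Y)=0$ and $\alpha\big(A_1,(I+A)(W),(I+T)(Y)\big)=0$;*

*(iv) if $d\ge3$ and $n<\infty$, then $\beta(A,D,Y)=0$.*

*Proof* *Step 1: preparation.* Since $d\ge2$, there is a smooth simple closed curve $\Gamma\subset U$ containing $Y$. Choose an open neighbourhood $W\subseteq U$ of $\Gamma$ of measure less than $\eta$.

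Suppose that $n<\infty$. Any Lipschitz map $\psi$ satisfies $|\Sigma_\psi|\le n\operatorname{Lip}(\psi)\rho^2$. So we can add to $T$ a small smooth field supported in $W\setminus Y$, remain in $\mathcal S_n$, and arrange that
$$\oint_\Gamma\langle T,d\gamma\rangle\ne0. \tag{5}$$
Next we apply Lemmas 5 and 4 inside $W$, which does not alter the values on $\Gamma$. We keep the total change below $\eta/2$ and again call the result $T$. If $n=\infty$, we change nothing.

In both cases there are $r,m,M>0$ such that $DT$ is symmetric and $mI\le DT\le MI$ on
$$V=\{\operatorname{dist}(\cdot,\Gamma)<5r\}\subseteq W .$$
On each ball in $V$, therefore, $T$ has a convex potential $\varphi$.

*Step 2: construction.* Put $N=\{\operatorname{dist}(\cdot,\Gamma)\le r\}$ and $C=2\sqrt{M/m}$. Let $s>0$ be small, with $10Cs<r$. Choose finitely many distinct points $a_i\in N$, including those of $Y$, such that every point of $N$ is within $s$ of one of them. Set $p_i=Ta_i$ and
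$$e_i(x)=h_i-\int_0^1\langle T(a_i+t(x-a_i))-p_i,\,x-a_i\rangle\,dt,\qquad x\in B(a_i,r),$$
where $h_i\in(Ms^2,2Ms^2)$. Put $e_i=-\infty$ elsewhere, and let $e=\max\{0,\max_ie_i\}$.

On $B(a_i,r)$ we have $\nabla e_i=p_i-T$ and
$$h_i-\tfrac M2|x-a_i|^2\le e_i(x)\le h_i-\tfrac m2|x-a_i|^2 .$$
Thus $e>0$ on $N$, and $e_i<0$ outside $\overline B(a_i,Cs)$. The function $e$ is Lipschitz with constant $MCs$. Where $e_i$ and $e_j$ are both finite, their difference is an affine function $g_{ij}$ with gradient $p_i-p_j$.

We impose two conditions on the heights $h_i$. First, they are so close to each other that $e_i(a_i)>e_j(a_i)$ for $j\ne i$. Second, they are generic in the following sense. Consider any family of indices whose balls $B(a_i,r)$ have a common point and whose $p_i$ are affinely dependent. Fix a nontrivial relation $\sum t_ip_i=0$, $\sum t_i=0$. Then $\sum t_ie_i$ is constant on the intersection of the balls, and we require this constant to be nonzero. This excludes only finitely many hyperplanes of heights. Writing $I(x)=\{i:e_i(x)=e(x)\}$, we obtain:
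$$\text{the vectors }p_i,\ i\in I(x),\text{ are affinely independent.} \tag{6}$$

Near each point of $V$, the function $\varphi+e$ is the maximum of $\varphi$ and finitely many affine functions. Hence it is convex on every ball in $V$. Define $A=\partial(\varphi+e)$ on these balls and $A=T$ outside the support of $e$. Also put
$$T_j=T+(1-1/j)\nabla(e*\zeta_j),$$
where the $\zeta_j$ are mollifiers whose radii are less than $r/2$ and tend to zero. If the radii are small enough, then on $\{\operatorname{dist}(\cdot,\Gamma)<4r\}$ the matrix $DT_j$ is symmetric and
$$DT_j\ge DT-(1-1/j)\,DT*\zeta_j\ge\frac m{2j}I .$$
Both $A$ and $T_j$ differ from $T$ by at most $MCs$, and only on $\{\operatorname{dist}(\cdot,\Gamma)<2r\}$. This gives (i) for small $s$.

If $n=\infty$, then $\varphi$ is globally defined, so $A\in\mathcal M_\infty$ and $T_j\in\mathcal S_\infty$. Let $n<\infty$, and take a cycle of diameter $\rho$ that meets $\{\operatorname{dist}(\cdot,\Gamma)<2r\}$. If $\rho\le r$, it lies in a ball on which $A$ is a subdifferential and $T_j$ is the gradient of a function with Hessian at least $\frac m{2j}I$. If $\rho>r$, its sums for $A$ and $T_j$ are at most
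$$-c\rho^2+nMCs\rho\le-c\rho^2/2,$$
provided that $s$ is small. Hence $T_j\in\mathcal S_n$, and $A$ is $n$–cyclically monotone. Being upper semicontinuous with nonempty compact convex values, $A$ is maximal monotone [13, Chapter 7].

*Step 3: the cells.* Let $P_i=\{e_i=e\}\subseteq\overline B(a_i,Cs)$. This cell is compact and convex, since it is the set where $\varphi+e$ touches an affine minorant.

Suppose that $P_i$ meets $\Gamma$. Then $\overline B(a_i,2Cs)\subset N$. Within this ball, $P_i$ is given by the inequalities $g_{ij}\ge0$ for those $j$ with $|a_j-a_i|\le3Cs$. Since $P_i$ does not reach the boundary of the ball, it is a polytope.

Let $\mathcal G$ be the union of the edge graphs of the cells that meet $\Gamma$. Two such cells that intersect do so in a common face, and hence share a vertex. Since $\Gamma$ and the graph of each polytope are connected, $\mathcal G$ is connected.

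At a vertex $v$ of $P_i$ at least $d$ of the defining inequalities are active, and along an edge at least $d-1$ are. Counting also the index $i$, and using (6), we get
$$\#I(v)=d+1,\qquad \#\big(I(v)\cap I(v')\big)\ge d\quad\text{for adjacent vertices }v,v'\text{ of }\mathcal G. \tag{7}$$

By (6), every nonempty subset of $I(v)$ equals $I(x)$ for some $x$ arbitrarily close to $v$. Hence each $P_i$ with $i\in I(v)$ has nonempty interior. Likewise, for distinct $i,j\in I(v)$, the set $P_i\cap P_j$ contains a nonempty relatively open piece of $\{g_{ij}=0\}$, which we call a *wall*.

Let $D$ be the union of the interiors of the cells $P_i$ with $i\in I(v)$, over all vertices $v$ of $\mathcal G$. On $\operatorname{int}P_i$ we have $A=p_i$ and $T_j\to p_i$. Since $a_i\in\operatorname{int}P_i$ and $Y\subset\Gamma$, we obtain $Y\subseteq D$ and (ii). From now on we consider only these cells.

*Step 4: proof of (iii).* Let $S$ be a 3–cyclically monotone summand of $A$ on $D$. By (4), it equals a constant $c_i$ on $\operatorname{int}P_i$. Monotonicity gives $\langle c_i-c_j,x-y\rangle\ge0$ for $x\in P_i$ and $y\in P_j$. Taking $x$ and $y$ in a wall, we find
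$$c_i-c_j\in\mathbb R(p_i-p_j)\qquad(i,j\in I(v)). \tag{8}$$

Now let $S$ instead be a 3–cyclically monotone summand of $A_1$ on $(I+A)(W)$. We have $A_1=p_i$ on $P_i+p_i$. Applying (4) with $a$ interior to this set shows that $S$ equals a constant $c_i$ on all of it. We claim that (8) holds again.

Fix $x$ in a wall between $P_i$ and $P_j$, and put $y_t=x+p_j+t(p_i-p_j)$ for $0\le t\le1$. For small $\tau\perp p_i-p_j$, the map $A_1$ takes the value $p_j+t(p_i-p_j)$ at both $y_t$ and $y_t+\tau$. By (4),
$$\langle Sy_{t'}-Sy_t,\tau\rangle\le(t'-t)^2|p_i-p_j|^2 .$$
Summing over finer and finer partitions of $[0,1]$ gives $\langle c_i-c_j,\tau\rangle\le0$. This proves the claim.

In either case, write $c_i-c_j=\lambda_{ij}(p_i-p_j)$. Summing around a triangle in $I(v)$ and using (6) shows that its three coefficients are equal. So there is a single coefficient for each vertex $v$. Adjacent vertices share at least two indices by (7), so one number $\lambda$ serves for all of $\mathcal G$. Thus $c_i-\lambda p_i$ does not depend on $i$. The inequalities defining a summand force $\lambda\in[0,1]$, and (iii) follows.

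*Step 5: proof of (iv).* Let $S$ be any summand of $A$ on $D$. By Lemma 3(i), it equals a skew affine map $K_i$ on $\operatorname{int}P_i$. By continuity,
$$0\le\langle K_ix-K_jy,x-y\rangle\le\langle p_i-p_j,x-y\rangle\qquad(x\in P_i,\ y\in P_j).$$
For $x,y$ in a wall, this says that $\langle(K_i-K_j)x,x-y\rangle=0$. By Lemma 6 and (6), each vertex $v$ has an affine function $\lambda$ such that
$$K_i-K_j=\lambda\wedge g_{ij}\qquad(i,j\in I(v)). \tag{9}$$
Since $d\ge3$, adjacent vertices share at least three indices. The uniqueness in Lemma 6(ii) shows that $\lambda$ does not depend on $v$.

It remains to prove that $\lambda$ is constant. On $B(a_i,r)$ define
$$Z_i(x)=K_ix-\lambda(x)p_i+e_i(x)\nabla\lambda .$$
Since $\nabla e_i=p_i-T$, there is a constant matrix $Q_i$ such that
$$DZ_i(x)h=Q_ih-\langle Tx,h\rangle\nabla\lambda .$$
If $P_i$ and $P_j$ contain a common point of $\Gamma$, they share a vertex. Then (9) gives $Z_i=Z_j$ near that point, and so $Q_i=Q_j$. The $Z_i$ therefore define a smooth function $Z$ along $\Gamma$, with one matrix $Q$. Integration around $\Gamma$ yields
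$$0=\oint_\Gamma dZ=-\Big(\oint_\Gamma\langle T,d\gamma\rangle\Big)\nabla\lambda .$$
By (5), $\nabla\lambda=0$. Now (9) says that $K_i-\lambda p_i$ does not depend on $i$. Hence $S=\lambda A+K$ on $D$, necessarily with $\lambda\in[0,1]$. ∎

## 5 Finite order vs infinite order

### 5.1 Typical operators

Let $k$ run over the positive integers, $U$ over the open balls of $\mathbb R^d$ with rational centre and radius, and $Y$ over the nonempty finite subsets of $U\cap\mathbb Q^d$. Consider the following countably many conditions on $T\in\mathcal C_n$:

(a) $\Delta_T(x,y)>0$ whenever $|x|,|y|\le k$ and $|x-y|\ge1/k$;

(b) $\alpha(T,U,Y)<1/k$;

(c) $T$ is not $(n+1)$–cyclically monotone on $U$ (imposed only if $n<\infty$);

(d) $\beta(T,U,Y)<1/k$ (imposed only if $n<\infty$ and $d\ge3$).

We also set
$$d_0(T,T')=\sup|T-T'|+\operatorname{meas}\{T\ne T'\}.$$

**Lemma 7** *(i) Each of these conditions defines an open subset $O$ of $\mathcal C_n$, and every $T\in\mathcal S_n$ is a $d_0$-limit of maps in $O\cap\mathcal S_n$.*

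*(ii) A strictly monotone $T\in\mathcal C_n$ is rigid if it satisfies all the conditions (b), and indecomposable if it satisfies all the conditions (d).*

*Proof* (i) Openness is clear for (a) and (c), and follows from Lemma 3 for (b) and (d). Every $T\in\mathcal S_n$ satisfies (a). For (b), the maps of Proposition 2 satisfy $d_0(T_j,T)\le2\eta$ and, by Lemma 3,
$$\alpha(T_j,U,Y)\le\alpha(T_j,D,Y)\to0 .$$
The same argument applies to (d).

For (c), choose $\theta$ with $\pi/(n+1)<\theta<\pi/n$. Let $R_\theta$ be the rotation by $\theta$ in the first two coordinates and the identity in the others. By Proposition 1, $R_\theta-\varepsilon I$ is $n$–cyclically monotone for small $\varepsilon>0$, so $R_\theta$ satisfies (3). On the other hand, $R_\theta$ is not $(n+1)$–cyclically monotone. Apply Lemma 4 at a point $x_0\in U$ with
$$T'x=Tx_0+tR_\theta(x-x_0),\qquad t>0. \tag{10}$$

(ii) Let $S$ be a summand of the relevant kind on a rational ball $U$. On each finite subset of $U\cap\mathbb Q^d$ it agrees with some $\lambda T+K$, where $\lambda\in[0,1]$ and $K$ is constant or skew affine, respectively. These maps lie in a finite dimensional space of continuous maps on $U$, whose elements are determined by their values at finitely many rational points. So one of them agrees with $S$ on $U\cap\mathbb Q^d$, and hence on $U$ by (M).

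Since $T$ is strictly monotone, the pairs $(\lambda,K)$ belonging to overlapping balls coincide. This gives the conclusion on every region. ∎

We can now prove the main results.

**Theorem 1** *Let $d\ge2$ and $2\le n\le\infty$. For a typical $A\in\mathcal M_n(\mathbb R^d)$, each of*
$$A,\qquad A^{-1},\qquad J_A,\qquad I-J_A$$
*is a rigid, strictly monotone, $n$–cyclically monotone homeomorphism of $\mathbb R^d$. If $n<\infty$, these maps have exact order $n$, and their $(n+1)$–cyclically monotone summands on any region are constant. In particular, they are then acyclic on every region.*

*Proof* By Lemmas 2 and 7, a typical $A$ belongs to $\mathcal C_n$ and satisfies all the conditions above.

The map $A\mapsto A_1$ is continuous from $\mathcal M_n$ to $\mathcal C_n$. So each condition (b) or (c), imposed on $A_1$, defines an open subset of $\mathcal M_n$. To prove that this set is dense, it suffices to approximate a given $T\in\mathcal S_n$.

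For (b), take a smaller concentric ball $U_0\subset U$ containing $Y$. Apply Proposition 2 to the region $J_T(U_0)$ and the finite set $J_T(Y)$. The resulting operator satisfies $|J_A-J_T|\le\eta$, and $(I+A)(W)\subseteq U$ if $\eta$ is small. Hence $\alpha(A_1,U,Y)=0$.

For (c), insert (10) at a point $x_0$ with $x_0+Tx_0\in U$. Near $x_0+Tx_0$, the Yosida approximation of the modified map is affine. In the first two coordinates its linear part is multiplication by the complex number $te^{\mathrm i\theta}/(1+te^{\mathrm i\theta})$. For small $t$ the argument of this number exceeds $\pi/(n+1)$, and Proposition 1 applies.

We intersect the dense $G_\delta$ set obtained in this way with its image under inversion. For $A$ in the intersection, $A$ and $A^{-1}$ are continuous, everywhere defined and strictly monotone. Their resolvents are therefore strictly monotone homeomorphisms as well. Lemma 7(ii) and Remark 1 complete the proof. ∎

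**Theorem 2** *Let $d\ge3$ and $2\le n<\infty$. For a typical $A\in\mathcal M_n(\mathbb R^d)$, both $A$ and $A^{-1}$ are indecomposable.*

*Proof* On the dense $G_\delta$ set just constructed, both maps satisfy all the conditions (a) and (d). Apply Lemma 7(ii). ∎

In particular, for $d\ge3$ every maximal monotone operator on $\mathbb R^d$ is a graph limit of indecomposable ones. The convex part in Asplund's decomposition can thus be removed by an arbitrarily small perturbation. For maps in $\mathcal S_n$, it is enough to perturb on a small set.

**Theorem 3** *Let $d\ge2$, $2\le n<\infty$ and $\varepsilon>0$. Let $T_0\in\mathcal S_n$, for instance $T_0=I$. There is a rigid, strictly monotone $T\in\mathcal C_n$ of exact order $n$ such that $\sup|T-T_0|<\varepsilon$ and $T=T_0$ outside a set of measure less than $\varepsilon$. If $d\ge3$, then $T$ can also be taken indecomposable.*

*Proof* By Fatou's lemma, the maps in $\mathcal C_n$ at finite distance from $T_0$ form a complete metric space under $d_0$. Let $\mathcal Z$ be the closure in this space of those that belong to $\mathcal S_n$. By Lemma 7(i), each of the conditions (a)–(d) defines a dense open subset of $\mathcal Z$. Apply Baire's theorem and Lemma 7(ii). ∎

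**Corollary 1** *Let $d\ge2$. For every finite $n\ge2$, the identity of $\mathbb R^d$ is the sum of two firmly nonexpansive, $n$–cyclically monotone maps that are acyclic on every region. Moreover, $|x|^2/2$ is the sum of two convex functions with Lipschitz gradients, each spanning an extreme ray of the cone of convex functions modulo affine functions.*

*Proof* Write $I=J_A+(I-J_A)$ with $A$ as in Theorem 1. For the second assertion, take $n=\infty$ and integrate. ∎

### 5.2 Infinite dimensional spaces and bifunctions

**Theorem 4** *Let $H$ be a separable infinite dimensional Hilbert space and $2\le n\le\infty$. For a typical $A\in\mathcal M_n(H)$, the maps $J_A$ and $I-J_A$ are rigid. If $n<\infty$, they have exact order $n$, and so are acyclic on every region.*

*Proof* By inversion, it suffices to treat $J_A$. Fix an orthonormal basis. Let $E_m$ be the span of its first $m$ vectors, and $\Pi_m$ the orthogonal projection onto $E_m$. Let $Q$ be the set of rational vectors in $\bigcup_mE_m$.

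By (2), $\Pi_mJ_A|_{E_m}$ is the resolvent of an element of $\mathcal M_n(E_m)$. Conversely, if $J'$ is such a resolvent, then $J'\Pi_m$ is the resolvent of an element of $\mathcal M_n(H)$. Since $\Pi_mJ_A\Pi_m\to J_A$ pointwise, the resolvents $J'\Pi_m$ with $J'$ as in Theorem 1 and $m$ arbitrarily large are dense.

Let $U$ be a ball with centre in $Q$ and rational radius. Let $Y\subset U\cap Q$ be finite, and let $k\ge2$ be so large that $E_k$ contains $Y$ and the centre of $U$. By Lemma 3 and the preceding paragraph, the condition
$$\alpha\big(\Pi_mJ_A|_{E_m},\,U\cap E_m,\,Y\big)<1/k\quad\text{for some }m\ge k$$
is open and dense. The same is true of the conditions that $J_A$ is not constant on $U$ and, for finite $n$, that it is not $(n+1)$–cyclically monotone on $U$.

Suppose that $A$ satisfies all these countably many conditions, and let $S$ be a 3–cyclically monotone summand of $J_A$ on $U$. Then $\Pi_mS$ is such a summand of $\Pi_mJ_A$ on $U\cap E_m$. So there are $m_k\ge k$ and $\lambda_k\in[0,1]$ with
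$$\big|\Pi_{m_k}\big(Sy-Sy'-\lambda_k(J_Ay-J_Ay')\big)\big|\le2/k\qquad(y,y'\in Y).$$
Passing to a cluster point $\lambda$ of $(\lambda_k)$, we see that $S-\lambda J_A$ is constant on $Y$. Since $J_A$ is not constant on any ball, $\lambda$ is the same for all sufficiently large $Y$ and for overlapping balls. The conclusion follows from (M). ∎

**Corollary 2** *Let $X$ be a Banach space with $\dim X\ge2$, and let $2\le n<\infty$. There is a Lipschitz map $T:X\to X^*$ of exact order $n$ whose $(n+1)$–cyclically monotone summands on any region are constant.*

*Proof* Take a bounded linear surjection $L:X\to\mathbb R^2$ and put $T=L^*J_AL$, with $A$ as in Theorem 1. Since $L$ is open, $T$ has exact order $n$.

Let $S$ be an $(n+1)$–cyclically monotone summand on a ball $U$, and let $x,y\in U$. If $Lx=Ly$, then $\Delta_S(x,y)=0$. Otherwise there is an affine right inverse $\sigma:\mathbb R^2\to X$ of $L$ whose range contains $x$ and $y$. If $\sigma_0$ is its linear part, then $\sigma_0^*S\sigma$ is an $(n+1)$–cyclically monotone summand of $J_A$ on $\sigma^{-1}(U)$. It is therefore constant, and again $\Delta_S(x,y)=0$. By (4), $S$ is constant on $U$. ∎

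For the maps $T$ of Theorem 1, $G_T$ is a maximal monotone, $n$–cyclically monotone bifunction in the sense of [1]. The next result shows that choosing another bifunction to represent $T$ cannot reveal a convex part $f(y)-f(x)$.

**Corollary 3** *Let $n<\infty$, let $T$ be one of the maps in Theorem 1, and let $U\subseteq\mathbb R^d$ be a convex region. Let $F:U\times U\to\mathbb R$ satisfy $F(x,x)=0$ and $A^F=T$ on $U$. Suppose that $F=F_1+F_2$, where each $F_i$ is real-valued, monotone, and convex in its second variable.*

*(i) If $F_1$ is $(n+1)$–cyclically monotone, then $F_1(x,y)=\langle c,y-x\rangle$ for some $c\in\mathbb R^d$.*

*(ii) If $T$ is indecomposable and $F=G_T$, then $F_1=\lambda G_T+G_K$ with $\lambda\in[0,1]$ and $K$ skew affine.*

*Proof* The numbers $F_i(x,x)$ are nonpositive and their sum is zero, so they vanish. The sum rule for subdifferentials gives $A^{F_1}+A^{F_2}=T$. Hence $A^{F_1}$ is a summand of $T$ on $U$.

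In case (i) this summand is a constant $c$, and
$$\langle c,y-x\rangle\le F_1(x,y)\le-F_1(y,x)\le\langle c,y-x\rangle .$$
In case (ii) the convex functions $F_i(x,\cdot)$ have an affine sum, so they are affine. Thus $F_1=G_{A^{F_1}}$, and $A^{F_1}$ is trivial. ∎

### 5.3 Sharpness

*Remark 2* For $n\ge3$, the Lipschitz maps of Theorem 1 cannot be replaced by $C^1$ maps. Indeed, by Sard's theorem a $C^1$ homeomorphism has an invertible derivative at some point. By (4), a 3–cyclically monotone matrix $N$ with $\langle Nv,v\rangle=0$ satisfies $Nv=0$. So the symmetric part of that derivative is positive definite. Near the point, every small positive semidefinite symmetric matrix is then a summand, and the map is neither rigid nor acyclic there.

We next show that Theorem 2 does not extend to $n=\infty$. The summands that were excluded by the circulation (5) really occur when there is a potential.

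**Proposition 3** *If $f$ is differentiable and strictly convex on a ball $U\subset\mathbb R^d$, then $\nabla f$ has a nontrivial summand on $U$.*

*Proof* Choose a nonconstant $\ell\in\mathrm{Aff}$ with $0\le\ell\le1$ on $U$, and put $S=\ell\nabla f-f\nabla\ell$. For $x,y\in U$ let $u(t)=f(x+t(y-x))$. Integration by parts gives
$$\Delta_S(x,y)=\int_0^1\ell(x+t(y-x))\,du'(t),\qquad \Delta_{\nabla f}(x,y)=\int_0^1du'(t).$$
So $S$ is a summand. The ratio of these quantities tends to $\ell(x)$ as $y\to x$, and hence is not constant. ∎

Finally, for $n\ge3$ the restriction $d\ge3$ in Theorem 2 is necessary.

**Theorem 5** *A continuous, strictly monotone, 3–cyclically monotone map $T:\mathbb R^2\to\mathbb R^2$ has a nontrivial summand on every open disc $U$.*

*Proof* Take $T_j\in\mathcal S_3$ converging to $T$ locally uniformly. Let $R$ be the rotation by $\pi/2$, and write $DT_j=M_j+\omega_jR$ with $M_j$ symmetric and positive definite. Proposition 1, applied to $M_j^{-1/2}DT_jM_j^{-1/2}$, gives
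$$\omega_j^2\le3\det M_j,\qquad |\langle DT_ju,v\rangle|\le2\langle M_ju,u\rangle^{1/2}\langle M_jv,v\rangle^{1/2}. \tag{11}$$

Choose a nonconstant $\ell\in\mathrm{Aff}$ with $0\le\ell\le1$ on $U$. The elliptic Dirichlet problem
$$\operatorname{div}(R^{\top}DT_jR\,\nabla\lambda_j)=0\ \text{ in }U,\qquad \lambda_j=\ell\ \text{ on }\partial U,$$
has a solution that is smooth on $\overline U$, and $0\le\lambda_j\le1$ by the maximum principle [9, Chapters 3 and 6].

The equation says that $DT_jR\nabla\lambda_j=\nabla\kappa_j$ for some function $\kappa_j$. This in turn says that both rows of $\lambda_jDT_j+\kappa_jR$ have zero curl. Hence this matrix field is the derivative of a map $S_j$. Its symmetric part is $\lambda_jM_j$, so $S_j$ is a summand of $T_j$ on $U$.

Suppose that all summands of $T$ on $U$ are trivial. As in Lemma 3, after subtracting skew affine maps and passing to a subsequence, we may assume that $S_j\to\lambda T$ on a countable dense set, for some $\lambda\in[0,1]$. The subtraction changes each $\kappa_j$ only by a constant. By Lemma 1, the maps $Q_j=S_j-\lambda T_j$ tend to zero locally uniformly.

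A smooth monotone planar map $S$ satisfies $|DS|\le C\det(I+DS)$ with an absolute constant $C$, and $I+S$ is injective. By the change of variables formula, the derivatives $DQ_j$ are therefore bounded in $L^1_{\rm loc}(U)$. Consequently, for every test function $\chi$ on $U$,
$$\int\chi\det DQ_j=-\int Q_j^1\,d\chi\wedge dQ_j^2\to0 .$$
On the other hand, (11) gives
$$\det DQ_j=(\lambda_j-\lambda)^2\det M_j+\big((\lambda_j-\lambda)\omega_j+\kappa_j\big)^2\ge\kappa_j^2/4 .$$
Thus $\kappa_j\to0$ in $L^2_{\rm loc}(U)$.

Put $v=R\nabla\ell$. Since $\lambda_j-\ell$ vanishes on $\partial U$, we have $\int_U\langle\nabla u,R\nabla\lambda_j-v\rangle=0$ for every smooth $u$. The choices $u=\langle T_j,v\rangle$ and $u=\kappa_j$ yield
$$E_j:=\int_U\langle M_jv,v\rangle=\int_U\langle\nabla\kappa_j,v\rangle=\int_U\langle M_jR\nabla\lambda_j,R\nabla\lambda_j\rangle .$$
Integrate the first expression along the chords parallel to $v$. Since $T$ is strictly monotone, we obtain $E_j\to E>0$.

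Now take a test function $0\le\chi\le1$ that equals $1$ outside a thin annulus $\Omega\subset U$ adjacent to $\partial U$. Then $\int\chi\langle\nabla\kappa_j,v\rangle\to0$, and (11) implies
$$E_j\le o(1)+2E_j^{1/2}\Big(\int_\Omega\langle M_jv,v\rangle\Big)^{1/2}.$$
Each chord parallel to $v$ meets $\Omega$ in at most two segments, whose lengths tend uniformly to zero with the width of $\Omega$. The $T_j$ are equicontinuous on $\overline U$. Hence the last integral can be made arbitrarily small, uniformly in $j$. This contradicts $E>0$. ∎

Thus, for $d\ge2$ and $n\ge3$, the typical element of $\mathcal M_n(\mathbb R^d)$ is indecomposable if and only if $d\ge3$ and $n<\infty$. We do not decide the case $d=n=2$, nor whether typical resolvents are indecomposable when $d\ge3$ and $n<\infty$.
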